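\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\gm}{\gamma_{\max}}
\newcommand{\gt}{\widetilde\gamma_n}

\begin{document}
\title[An Oracle Inequality for the Wolverton-Wagner Estimator]{An Elementary Proof of the Oracle Inequality for the Wolverton-Wagner Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Comte and Marie proved an oracle inequality for the Wolverton-Wagner density estimator with bandwidths selected by the Lacour-Massart-Rivoirard rule. This paper gives a short, self-contained proof of their result, with the same remainder and explicit constants. It needs neither the exponential inequality for $U$-statistics nor Talagrand's inequality.
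\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X_1,\dots,X_n$ be independent observations from an unknown density $f$ on $\mathbb R$. Given a kernel $K$ and a decreasing sequence of bandwidths $\mathbf h_n=(h_1,\dots,h_n)$, the recursive estimator of Wolverton and Wagner \cite{WW69} is
\[
\widehat f_{n,\mathbf h_n}(x):=\frac1n\sum_{k=1}^n\frac1{h_k}K\left(\frac{X_k-x}{h_k}\right)\ ;\ x\in\mathbb R.
\]
Suppose that the bandwidths depend on a parameter $\gamma$, as in $h_k=k^{-\gamma}$. Comte and Marie \cite{CM20} choose $\gamma$ by the penalized comparison to overfitting of Lacour, Massart and Rivoirard (LMR) \cite{LMR17}. Their main result, \cite[Proposition 4.2]{CM20}, says that with high probability the squared $\mathbb L^2$-loss of the selected estimator is at most $1+\varepsilon$ times the smallest loss in the collection, plus a remainder.

The proofs in \cite{LMR17} and \cite{CM20} rest on the exponential inequality for degenerate $U$-statistics of Houdr\'e and Reynaud-Bouret \cite{HRB03}. That inequality goes back to Gin\'e {\it et al.} \cite{GLZ00} and is derived from Talagrand's inequality for empirical processes. The same tool underlies the kernel selection results of Lerasle {\it et al.} \cite{LMRB16}, and the extensions of the LMR rule by Varet {\it et al.} \cite{VLMR} and by Halconruy and Marie \cite{HM}. For wavelet projections, Hoang {\it et al.} \cite{HNN} reduce the rule to penalized least squares, but this uses an orthogonality that convolution kernels lack.

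We show that two elementary moment inequalities suffice: Bernstein's inequality, and a martingale inequality of Rio \cite{Rio09} which expresses the $2$-smoothness of $\mathbb L^p$ (see Pinelis \cite{Pin94}). Both are proved below in a few lines. The point is that, when the observations are revealed in order of decreasing bandwidth, the $l$-th increment of the $U$-statistic can be bounded in terms of $h_l$ alone. These bounds add up to a multiple of the variance term of the estimator, and the factor is exactly the remainder in \cite{CM20}.

Several ingredients are borrowed. The martingale structure of the integrated squared error was used by Hall \cite{Hall84}, and the same structure is the starting point of \cite{HRB03}. Bounding a $U$-statistic by conditional use of inequalities for sums is a known technique, see \cite{GLZ00} and Giraudo \cite{Gir}. The expansion of the criterion comes from \cite{LMR17}, and so does the use of a lower bound on the loss like \cite[Proposition 4.1]{LMRB16}.

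Section \ref{sec:dev} states the only deviation bound we need. Section \ref{sec:LMR} states the oracle inequality and compares the proofs. Section \ref{sec:concl} comments on the scope of the argument, and Section \ref{sec:proofs} contains all the proofs.

\medskip
\noindent\textbf{Notation.}
\begin{enumerate}
\item $\|\cdot\|_q$ is the norm of $\mathbb L^q(\mathbb R)$, $\langle\cdot,\cdot\rangle$ is the inner product of $\mathbb L^2(\mathbb R)$, and $\ast$ is convolution. Young's inequality means $\|\varphi\ast\psi\|_q\leqslant\|\varphi\|_1\|\psi\|_q$.
\item $N_p(Z):=\E(|Z|^p)^{1/p}$ for a real random variable $Z$.
\item $K_h:=h^{-1}K(\cdot/h)$ for $h>0$, so that $\|K_h\|_q=h^{1/q-1}\|K\|_q$.
\end{enumerate}

\section{A deviation bound on the errors of Wolverton-Wagner's estimators}\label{sec:dev}
Let $\Gamma_n\subset[0,1]$ be a finite set with largest element $\gm$. To each $\gamma\in\Gamma_n$ corresponds a deterministic sequence $\mathbf h_n(\gamma)=(h_1(\gamma),\dots,h_n(\gamma))$. We work under two assumptions.

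\begin{assumption}\label{ass:K}
The kernel $K$ is bounded and integrable, $\int K=1$, and the density $f$ is bounded.
\end{assumption}

\begin{assumption}\label{ass:h}
For every $\gamma\in\Gamma_n$, $h_1(\gamma)\geqslant\dots\geqslant h_n(\gamma)\geqslant h_n(\gm)>0$.
\end{assumption}

\noindent Write $f_{n,\gamma}(x):=\E(\widehat f_{n,\mathbf h_n(\gamma)}(x))$. The error and the bias are
\[
\eta_\gamma:=\widehat f_{n,\mathbf h_n(\gamma)}-f\quad\mbox{and}\quad b_\gamma:=f_{n,\gamma}-f.
\]
For $\gamma,\gamma'\in\Gamma_n$, set
\[
v(\gamma,\gamma'):=\frac1{n^2}\sum_{k=1}^n\langle K_{h_k(\gamma)},K_{h_k(\gamma')}\rangle
\quad\mbox{and}\quad R(\gamma):=\|b_\gamma\|_2^2+v(\gamma,\gamma).
\]
Thus $R(\gamma)$ is the usual bias-variance bound on the risk. The quantity to control is
\[
\Delta(\gamma,\gamma'):=\langle\eta_\gamma,\eta_{\gamma'}\rangle-\langle b_\gamma,b_{\gamma'}\rangle-v(\gamma,\gamma').
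\]
Finally, for $\lambda\geqslant1$, set
\[
A:=\|K\|_1^2\max\left\{\|f\|_\infty,\frac{\|K\|_\infty^2}{\|K\|_2^2}\right\}
\quad\mbox{and}\quad
\rho:=2^{14}A\left(\frac{\lambda^2}{n}+\frac{\lambda^3}{n^2h_n(\gm)}\right).
\]

\begin{proposition}\label{prop:dev}
Let $\lambda\geqslant1$ and $\gamma,\gamma'\in\Gamma_n$. Under Assumptions \ref{ass:K} and \ref{ass:h}, with probability larger than $1-e^{-\lambda}$,
\begin{equation}\label{eq:dev}
\Delta(\gamma,\gamma')^2\leqslant\rho\,\bigl(R(\gamma)+\|b_{\gamma'}\|_2^2+\rho\bigr).
\end{equation}
\end{proposition}

\noindent\textbf{Remark.} The right-hand side depends on $\gamma'$ only through its bias. So the bound remains useful for the overfitting choice $\gamma'=\gm$, whose variance is large.

\section{Oracle inequality for the LMR estimator}\label{sec:LMR}
\subsection{Selection rule and main result}
As in \cite{CM20}, let $\gt$ be any minimizer over $\Gamma_n$ of
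\[
\mathrm{Crit}(\gamma):=\|\widehat f_{n,\mathbf h_n(\gamma)}-\widehat f_{n,\mathbf h_n(\gm)}\|_2^2+\mathrm{pen}(\gamma),
\qquad\mathrm{pen}(\gamma):=2v(\gamma,\gm).
\]

\begin{proposition}\label{prop:main}
Let $\lambda\geqslant1$. Under Assumptions \ref{ass:K} and \ref{ass:h}, with probability larger than $1-2|\Gamma_n|e^{-\lambda}$,
\begin{equation}\label{eq:norm}
\|\widehat f_{n,\mathbf h_n(\gt)}-f\|_2\leqslant\min_{\gamma\in\Gamma_n}\|\widehat f_{n,\mathbf h_n(\gamma)}-f\|_2
+6\bigl(\|f_{n,\gm}-f\|_2^2+\rho\bigr)^{1/2}.
\end{equation}
On the same event, for every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:oracle}
\begin{split}
\|\widehat f_{n,\mathbf h_n(\gt)}-f\|_2^2\leqslant{}&(1+\varepsilon)\min_{\gamma\in\Gamma_n}\|\widehat f_{n,\mathbf h_n(\gamma)}-f\|_2^2\\
&+\frac{c_2}{\varepsilon}\|f_{n,\gm}-f\|_2^2
+\frac{c_3}{\varepsilon}\left(\frac{\lambda^2}{n}+\frac{\lambda^3}{n^2h_n(\gm)}\right),
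\end{split}
\end{equation}
where $c_2=72$ and $c_3=72\cdot2^{14}A$.
\end{proposition}

\noindent\textbf{Remark.} Inequality (\ref{eq:oracle}) is \cite[Proposition 4.2]{CM20}, with $c_1=2$ in the probability $1-c_1|\Gamma_n|e^{-\lambda}$. Our Assumptions \ref{ass:K} and \ref{ass:h} follow respectively from Assumption 4.1 of that paper and from its standing condition on the bandwidths (Assumption 3.1). We do not need $K$ to be symmetric, nor $K(0)>0$, nor $nh_n(\gm)\geqslant\|K\|_\infty\|K\|_1$. Constant sequences $\mathbf h_n(\gamma)$ are allowed, so the Parzen-Rosenblatt estimator is covered too.

\subsection{Comparison with the earlier proof}
The proof in \cite{CM20} goes through three lemmas. The first applies the inequality of \cite{HRB03}, after estimating its four parameters, one of which is an operator norm. The second handles the linear terms. The third bounds the loss from below, using the first two and a further concentration bound for the diagonal terms.

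Here Proposition \ref{prop:dev} replaces all three, and its proof needs only the $\mathbb L^2$ and $\mathbb L^\infty$ norms of convolutions. The case $\gamma'=\gamma$ bounds the loss from below, and the case $\gamma'=\gm$ compares the criterion with the loss. The diagonal terms are bounded deterministically. Since we prove (\ref{eq:norm}) first, no auxiliary parameter is carried along, and $\varepsilon$ appears only in the last line.

\section{Concluding remarks}\label{sec:concl}
Our bound on the $U$-statistic is less precise than what \cite{HRB03} can give. It has a term $\lambda(v(\gamma,\gamma)/n)^{1/2}$, where the Gaussian term of \cite{HRB03} is $(\lambda v(\gamma,\gamma)/n)^{1/2}$. This costs nothing in (\ref{eq:oracle}), whose remainder already contains $\lambda^2/n$, and it explains why elementary tools suffice. We have not tried to optimize the numerical constants. They play no role in the selection rule.

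\section{Proofs}\label{sec:proofs}
\subsection{Proof of Proposition \ref{prop:dev}}
\subsubsection{Steps of the proof}
We first state the two moment inequalities. They are proved in Sections \ref{sec:bern} and \ref{sec:rio}.

\begin{lemma}[Bernstein]\label{lem:bern}
Let $p\geqslant2$, $m\leqslant n$, and let $g_1,\dots,g_m$ be Borel functions with $\|g_k\|_2\leqslant s$ and $\|g_k\|_\infty\leqslant B$. Then $S:=\sum_{k=1}^m\bigl(g_k(X_k)-\int g_kf\bigr)$ satisfies
\[
N_p(S)^2\leqslant2pn\|f\|_\infty s^2+8p^2B^2.
\]
\end{lemma}

\begin{lemma}[Rio \cite{Rio09}]\label{lem:rio}
Let $p\geqslant2$ and let $d_1,\dots,d_n$ be bounded martingale differences. Then
\[
N_p(d_1+\dots+d_n)^2\leqslant(p-1)\sum_{l=1}^nN_p(d_l)^2.
\]
\end{lemma}

\noindent Set $p:=2\lambda$, $\kappa:=\|K\|_1\geqslant1$ and $r:=2^{-14}\rho$, and note that $\lambda A/n\leqslant r$. Write
\[
h_k:=h_k(\gamma),\qquad\mu_k(x):=\E(K_{h_k}(X_k-x)),\qquad\xi_k:=K_{h_k}(X_k-\cdot)-\mu_k,
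\]
and define $h_k'$, $\mu_k'$, $\xi_k'$ in the same way from $\gamma'$. Since $\mu_k=K_{h_k}(-\,\cdot)\ast f$, Young's inequality gives
\begin{equation}\label{eq:young}
\|\mu_k\|_\infty\leqslant\kappa\|f\|_\infty,\qquad
\|b_\gamma\|_\infty\leqslant2\kappa\|f\|_\infty,\qquad
\|\xi_k\|_q\leqslant2\|K_{h_k}\|_q
\end{equation}
for all $q\in[1,\infty]$. In particular $\|\xi_k\|_1\leqslant2\kappa$. For every bounded $\varphi\in\mathbb L^2(\mathbb R)$, Fubini's theorem gives
\begin{equation}\label{eq:conv}
\langle\xi_k,\varphi\rangle=(K_{h_k}\ast\varphi)(X_k)-\int(K_{h_k}\ast\varphi)f.
\end{equation}
The same facts hold with primes. Expanding the inner product of $\eta_\gamma=b_\gamma+n^{-1}\sum_k\xi_k$ and $\eta_{\gamma'}=b_{\gamma'}+n^{-1}\sum_k\xi_k'$ yields $\Delta(\gamma,\gamma')=D+L+Q$, where
\begin{align*}
D&:=\frac1{n^2}\sum_{k=1}^n\bigl(\langle\xi_k,\xi_k'\rangle-\langle K_{h_k},K_{h_k'}\rangle\bigr),\\
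L&:=\frac1n\sum_{k=1}^n\bigl(\langle\xi_k,b_{\gamma'}\rangle+\langle\xi_k',b_\gamma\rangle\bigr),\\
Q&:=\frac1{n^2}\sum_{l=1}^nd_l\quad\mbox{with}\quad d_l:=\sum_{k<l}\bigl(\langle\xi_k,\xi_l'\rangle+\langle\xi_k',\xi_l\rangle\bigr).
\end{align*}

\medskip
\noindent\textbf{Step 1. The diagonal and linear terms.} The $k$-th summand of $D$ equals
\[
-\langle K_{h_k}(X_k-\cdot),\mu_k'\rangle-\langle\mu_k,\xi_k'\rangle.
\]
By (\ref{eq:young}), its absolute value is at most $3\kappa^2\|f\|_\infty\leqslant3A$. Hence $|D|\leqslant3r$.

By (\ref{eq:conv}), $nL$ is the sum in Lemma \ref{lem:bern} for $g_k=K_{h_k}\ast b_{\gamma'}+K_{h_k'}\ast b_\gamma$. By Young's inequality and (\ref{eq:young}), we may take $s=\kappa(\|b_\gamma\|_2+\|b_{\gamma'}\|_2)$ and $B=4A$. Since $pA/n\leqslant2r$,
\[
N_p(L)^2\leqslant\frac{4pA}{n}(\|b_\gamma\|_2^2+\|b_{\gamma'}\|_2^2)+\frac{128p^2A^2}{n^2}
\leqslant8r(\|b_\gamma\|_2^2+\|b_{\gamma'}\|_2^2)+512r^2.
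\]

\medskip
\noindent\textbf{Step 2. The quadratic term.} Fix $l$ and condition on $X_l$. This freezes $\xi_l$ and $\xi_l'$, and does not change the law of $(X_1,\dots,X_{l-1})$. By (\ref{eq:conv}), $d_l$ is then the sum in Lemma \ref{lem:bern} for
\[
g_k=K_{h_k}\ast\xi_l'+K_{h_k'}\ast\xi_l\ ;\ k<l.
\]
In each convolution, apply Young's inequality with the $\mathbb L^1$-norm on the primed factor. By (\ref{eq:young}), and because $h_k\geqslant h_l$,
\[
\|g_k\|_q\leqslant2\kappa\|K_{h_k}\|_q+2\kappa\|K_{h_l}\|_q\leqslant4\kappa\|K_{h_l}\|_q\ ;\ q\in\{2,\infty\}.
\]
So we may take $s=4\kappa\|K\|_2h_l^{-1/2}$ and $B=4\kappa\|K\|_\infty h_l^{-1}$. These values do not depend on $X_l$, so the resulting bound on $\E(|d_l|^p\mid X_l)$ also holds for $\E(|d_l|^p)$. As $h_l\geqslant h_n(\gm)$, this gives
\begin{align*}
N_p(d_l)^2&\leqslant32pn\kappa^2\|f\|_\infty\frac{\|K\|_2^2}{h_l}+128p^2\kappa^2\frac{\|K\|_\infty^2}{h_l^2}\\
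&\leqslant A\left(32pn+\frac{128p^2}{h_n(\gm)}\right)\frac{\|K\|_2^2}{h_l}.
\end{align*}
The $d_l$ are bounded. Moreover $\E(d_l\mid X_1,\dots,X_{l-1})=0$, because $\xi_l$ and $\xi_l'$ are centered and depend only on $X_l$. Since $\sum_l\|K\|_2^2/h_l=n^2v(\gamma,\gamma)$, Lemma \ref{lem:rio} yields
\[
N_p(Q)^2\leqslant\frac p{n^4}\sum_{l=1}^nN_p(d_l)^2
\leqslant A\left(\frac{32p^2}{n}+\frac{128p^3}{n^2h_n(\gm)}\right)v(\gamma,\gamma)
\leqslant2^{10}r\,v(\gamma,\gamma).
\]

\medskip
\noindent\textbf{Step 3. Conclusion.} Let $\tau$ be the right-hand side of (\ref{eq:dev}). By Steps 1 and 2,
\begin{align*}
N_p(\Delta(\gamma,\gamma'))^2&\leqslant3\bigl(9r^2+N_p(L)^2+N_p(Q)^2\bigr)\\
&\leqslant2^{12}r\bigl(R(\gamma)+\|b_{\gamma'}\|_2^2+r\bigr)\leqslant\tau/4.
\end{align*}
Since $p=2\lambda$, Markov's inequality gives $\mathbb P(\Delta(\gamma,\gamma')^2>\tau)\leqslant4^{-\lambda}<e^{-\lambda}$. \qed

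\subsubsection{Proof of Lemma \ref{lem:bern}}\label{sec:bern}
We may assume $B>0$. The summands of $S$ are independent, centered and bounded by $2B$. Their variances add up to at most $V:=n\|f\|_\infty s^2$. Take $t:=p(pV+4p^2B^2)^{-1/2}$, so that $2Bt\leqslant1$ and $t^2V\leqslant p$. Since $e^x\leqslant1+x+x^2$ for $|x|\leqslant1$,
\[
\E(e^{\pm tS})\leqslant e^{t^2V}\leqslant e^p.
\]
Since $|x|^p\leqslant(p/e)^p(e^x+e^{-x})$ for all real $x$, it follows that $\E(|tS|^p)\leqslant2p^p$. Hence $N_p(S)^2\leqslant2p^2/t^2=2pV+8p^2B^2$. \qed

\subsubsection{Proof of Lemma \ref{lem:rio}}\label{sec:rio}
We use the classical second-derivative argument for the $2$-smoothness of $\mathbb L^p$, see \cite{Pin94}. By induction, it suffices to show that
\[
N_p(Y+Z)^2\leqslant N_p(Y)^2+(p-1)N_p(Z)^2
\]
when $Y,Z$ are bounded and $\E(Z\mid Y)=0$. This is clear if $Y=0$ almost surely. Otherwise, $u(t):=\E(|Y+tZ|^p)$ is of class $C^2$ on $\mathbb R$, and $u(t)\geqslant u(0)>0$ by the conditional Jensen inequality. So $\psi:=u^{2/p}$ is of class $C^2$ and $\psi'(0)=0$. Using $2/p\leqslant1$ and then H\"older's inequality,
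\begin{align*}
\psi''(t)\leqslant\frac2pu(t)^{2/p-1}u''(t)&=2(p-1)u(t)^{2/p-1}\E(|Y+tZ|^{p-2}Z^2)\\
&\leqslant2(p-1)N_p(Z)^2.
\end{align*}
Taylor's formula gives $\psi(1)\leqslant\psi(0)+(p-1)N_p(Z)^2$. \qed

\subsection{Proof of Proposition \ref{prop:main}}
By Proposition \ref{prop:dev} and a union bound, with probability larger than $1-2|\Gamma_n|e^{-\lambda}$, Inequality (\ref{eq:dev}) holds for all the pairs $(\gamma,\gamma)$ and $(\gamma,\gm)$ with $\gamma\in\Gamma_n$. We work on this event, and set
\[
\delta:=(\|b_{\gm}\|_2^2+\rho)^{1/2}\quad\mbox{and}\quad x_\gamma:=(\|\eta_\gamma\|_2^2+4\delta^2)^{1/2}.
\]

\medskip
\noindent\textbf{Step 1.} For the pair $(\gamma,\gamma)$, Inequality (\ref{eq:dev}) gives
\[
(\|\eta_\gamma\|_2^2-R(\gamma))^2\leqslant\rho(2R(\gamma)+\rho)\leqslant(R(\gamma)/2+2\rho)^2.
\]
Hence $R(\gamma)\leqslant2\|\eta_\gamma\|_2^2+4\rho$, and so $R(\gamma)+\delta^2\leqslant2x_\gamma^2$.

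\medskip
\noindent\textbf{Step 2.} Expanding $\|\eta_\gamma-\eta_{\gm}\|_2^2$ shows that
\[
\mathrm{Crit}(\gamma)=\|\eta_\gamma\|_2^2-2T(\gamma)+\|\eta_{\gm}\|_2^2
\quad\mbox{with}\quad T(\gamma):=\Delta(\gamma,\gm)+\langle b_\gamma,b_{\gm}\rangle.
\]
By (\ref{eq:dev}) for the pair $(\gamma,\gm)$, the Cauchy-Schwarz inequality and Step 1,
\[
T(\gamma)^2\leqslant2\rho(R(\gamma)+\delta^2)+2\|b_{\gm}\|_2^2R(\gamma)
\leqslant2\delta^2(R(\gamma)+\delta^2)\leqslant4\delta^2x_\gamma^2.
\]

\medskip
\noindent\textbf{Step 3.} For any $\gamma\in\Gamma_n$ we have $\mathrm{Crit}(\gt)\leqslant\mathrm{Crit}(\gamma)$, so by Step 2,
\[
x_{\gt}^2-x_\gamma^2\leqslant2T(\gt)-2T(\gamma)\leqslant4\delta(x_{\gt}+x_\gamma).
\]
Dividing by $x_{\gt}+x_\gamma>0$, we obtain
\[
\|\eta_{\gt}\|_2\leqslant x_{\gt}\leqslant x_\gamma+4\delta\leqslant\|\eta_\gamma\|_2+6\delta,
\]
which is (\ref{eq:norm}). Inequality (\ref{eq:oracle}) follows, because $(a+6\delta)^2\leqslant(1+\varepsilon)a^2+72\delta^2/\varepsilon$ for all $a\geqslant0$ and $\varepsilon\in(0,1)$. \qed

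\end{document}
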